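# The Shape of Memorization in the Bias Potential Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bias potential model trained for too long develops peaks at its training samples. We determine the shape of these peaks, and of the landscape between them, for gradient flow with ReLU random features. In every dimension the model approaches a kernel density estimator with bandwidth $(n/t)^{1/3}$, where $n$ is the sample size and $t$ the training time. Its smoothing kernel is a log-concave density with exponential tails, characterized by a nonlinear integral equation. Between the samples, the rescaled potential converges to the solution of an obstacle problem, so the test error grows like $t^{1/3}$ with an identified constant. In every dimension $d\ge2$ the obstacle can be active, and the model then keeps modes away from all the samples forever.

## 1 Introduction

The bias potential model represents a density as $e^{-V}/Z$ and fits $V$ by maximum likelihood. Yang and E [1] showed that, with ReLU random features, early-stopped gradient flow generalizes at a dimension-independent rate. They also showed that continued training sends the test error and the norm of $V$ to infinity, and that the model either converges to the empirical distribution or has several degenerate limit points. In their experiments, peaks form at the samples and slowly sharpen.

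At any finite time, however, the model is a positive density, and its weak limit says little about that density. We ask what the model looks like while it memorizes.

1. **The peaks.** How wide are they, and do they have a limiting shape? A Laplace approximation would suggest Gaussians.
2. **The landscape.** What happens between the samples, where the test error is measured?
3. **False memories.** Do all the modes end up at training samples?

We answer these questions for a fixed sample as $t\to\infty$. Put $h=(n/t)^{1/3}$. The answer has two scales.

- At distance of order $h$ from a sample, the density converges to a self-similar profile. The profile is not Gaussian, and it depends neither on the initialization nor on the other samples.
- At distance of order one, the density is $\exp(-(U+o(1))/h)$. The function $U$ has a cone at each sample and solves a minimum-norm problem under the constraint $U\ge0$. Where $U$ vanishes away from the samples, the model has spurious modes.

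Section 2 fixes the model, Section 3 states the results, and Section 4 gives two examples. The proofs are collected in Section 5, and Section 6 lists some remaining questions.

Notation: we identify an absolutely continuous measure with its Lebesgue density. For a kernel $G$ and a measure $\nu$, we write $G\nu(x)=\int G(x,x')\,d\nu(x')$. The 1-Wasserstein distance is $W_1$. Surface measure on $\mathbb S^{d-1}$ is $d\omega$, which means counting measure if $d=1$. Constants $c,C>0$ in estimates may depend on the domain, the features, the sample and the initialization, but never on time.

### 1.1 Related works

- **Potential models.** The closest result is [1, Proposition 3.7], described above, which gives no rates or profiles. See [2] for a survey and [3] for statistical guarantees for shallow energy-based models.

- **Divergent gradient flows.** For logistic regression on separable data, the parameters converge in direction [4]. For convex functions that are unbounded below, the gradient norm along the flow tends to its infimum; see [5]. Such soft convexity arguments suffice to exclude multiple limit points in [1], but they do not describe the density. In our setting there is no limiting direction.

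- **Penalized likelihood.** The first Good–Gaskins estimator is built from an exponential spline with knots at the samples [6], and can be compared pointwise with a kernel estimator [7]. Smoothing splines have equivalent kernels for large samples [8]. These are the nearest precedents we know for Theorem 3.2. They concern static estimators whose kernels solve linear equations.

- **Training time.** The onset of memorization in diffusion models is studied in [9, 10], and its infinite-time endpoint in [10]. One-third power laws also occur for the decaying loss of softmax models with finitely many outputs [11, 12]. Our exponent comes from the cubic singularity of the ReLU kernel.

- **Techniques.** We use the known links between ReLU networks, the Radon transform [13] and cubic splines [14]. Proving self-similarity by rescaling, compactness and uniqueness is standard for nonlinear diffusion [15], and our uniqueness arguments follow the monotonicity method [16]. The loss of positivity in Section 4.2 is analogous to the failure of maximum principles for higher-order equations [17].

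## 2 Bias Potential Model

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $R_K=\max_K|x|$. The base distribution is uniform on $K$. The samples $x_1,\dots,x_n$ are distinct interior points, and $Q^{(n)}=\frac1n\sum_i\delta_{x_i}$. Let $\varrho(x)=\min_i|x-x_i|$, and partition $K$ into the Voronoi cells $K_i\ni x_i$.

### 2.1 Function representation

By homogeneity, a ReLU neuron can be normalized to have a unit weight vector. We therefore set
$$
\phi(x)(\omega,r)=(\omega\cdot x-r)_+,\qquad H=L^2\big(\mathbb S^{d-1}\times\mathbb R,\ m\,d\omega\,dr\big),\qquad V_a(x)=\langle a,\phi(x)\rangle .
$$
For a feature distribution $\rho_0(w,b)$ as in [1], $m$ is the density of the image of $|w|^2\rho_0$ under $(w,b)\mapsto(w,-b)/|w|$. This leaves unchanged the kernel $k(x,x')=\langle\phi(x),\phi(x')\rangle$, its RKHS $\mathcal H$ on $K$, and the dynamics of the potential.

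**Assumption 2.1.** The weight $m$ is positive and locally Lipschitz, $m(-\omega,-r)=m(\omega,r)$, and $\int(1+r^2)\,m<\infty$.

This is assumed throughout. It covers the following choices.

- The uniform distribution on the $\ell^1$ sphere, used in [1]. Here $m\propto(\|\omega\|_1+|r|)^{-d-3}$.
- Standard Gaussian $(w,b)$. Here $m\propto(1+r^2)^{-(d+3)/2}$.
- *Uniform biases*, by which we mean that $m$ depends only on $r$ and is constant for $|r|\le R_K$.

### 2.2 Training objective and training rule

The loss is the convex function
$$
L(a)=\frac1n\sum_iV_a(x_i)+\log\int_Ke^{-V_a}dx .
$$
From an arbitrary $a_0\in H$ we run the gradient flow
$$
\dot a_t=\int\phi\,d(Q_t-Q^{(n)}),\qquad V_t=V_{a_t},\qquad Q_t=\frac{e^{-V_t}}{\int_Ke^{-V_t}} .\tag{1}
$$
The Hessian of $L$ is bounded, so the flow exists for all time. Its speed $\|\dot a_t\|$ is the maximum mean discrepancy $\|Q_t-Q^{(n)}\|_k$. We always write
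$$h=h_t=(n/t)^{1/3}.$$

### 2.3 Local kernel

The first-order Taylor remainder of a neuron is
$$\psi(u,s)=(u-s)_+-(-s)_+-u\mathbf 1_{s<0}.$$
It equals $|u-s|$ for $s$ between $0$ and $u$, and vanishes for $s$ outside that interval. It is convex in $u$, and $\int\psi(u,s)\,ds=u^2/2$. With $p=\min(|u|,|v|)$ and $q=\max(|u|,|v|)$,
$$
\gamma(u,v):=\int\psi(u,s)\psi(v,s)\,ds=\Big(\frac{p^2q}2-\frac{p^3}6\Big)\mathbf 1_{uv>0}.\tag{2}
$$
For a positive, even, Lipschitz function $\mu$ on the sphere, define
$$g(y,y')=\int\gamma(\omega\cdot y,\omega\cdot y')\,\mu(\omega)\,d\omega .$$
This kernel is symmetric, convex in each variable, and jointly homogeneous of degree 3. It satisfies $0\le g(y,y')\le C|y|^2|y'|$.

A subscript $i$ will indicate the choice $\mu_i(\omega)=m(\omega,\omega\cdot x_i)$. This is the density of the neurons whose kinks pass through $x_i$.

## 3 Training Dynamics

### 3.1 Shape of the peaks

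**Proposition 3.1 (Profile).** For each $\mu$ there is exactly one positive, even, $C^1$ probability density $\kappa$ on $\mathbb R^d$ with finite second moments such that
$$
-y\cdot\nabla\log\kappa(y)=3\int g(y,y')\,\kappa(y')\,dy' .\tag{3}
$$
It is log-concave. If $\Sigma$ is its covariance, then
$$
\lim_{\theta\to\infty}\frac{-\log\kappa(\theta y)}{\theta}=|y|_\mu:=\frac34\int|\omega\cdot y|\;\omega^{T}\Sigma\omega\;\mu(\omega)\,d\omega .\tag{4}
$$

The right side of (4) is a norm, so the tails are exactly exponential. We abbreviate $|\cdot|_{\mu_i}$ to $|\cdot|_i$.

**Theorem 3.2 (Self-similar memorization).** For each $i$, as $t\to\infty$,
$$nh^d\,Q_t(x_i+hy)\to\kappa_i(y)$$
locally uniformly in $y$. Consequently,
$$
\Big\|\,Q_t-\frac1{nh^d}\sum_{i=1}^n\kappa_i\Big(\frac{\cdot-x_i}{h}\Big)\Big\|_{L^1}\to0 .
$$

For uniform biases all the $\mu_i$ are the same constant. By uniqueness, all the $\kappa_i$ are then one radial density, and the model approaches an ordinary kernel density estimator.

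**Corollary 3.3 (Rates).** As $t\to\infty$,
$$
W_1(Q_t,Q^{(n)})\sim\frac hn\sum_i\int|y|\,\kappa_i(y)\,dy,\qquad
\|Q_t-Q^{(n)}\|_k^2\sim\frac d{3t},\qquad
\|V_t\|_{\mathcal H}\asymp\sqrt t .
$$

In particular the model always memorizes. The constant $d/3$ depends neither on the sample nor on $m$.

### 3.2 Growth of the test error

Call a function on $K$ *admissible* if it has the form
$$
u(x)=\sum_i|x-x_i|_i+V_b(x)+\text{const},\qquad b\in H,\tag{5}
$$
and satisfies $u(x)=|x-x_i|_i+o(|x-x_i|)$ at every sample. Define

- $U^0$, the admissible function for which $\|b\|$ is smallest;
- $U$, the *nonnegative* admissible function for which $\|b\|$ is smallest.

Finding $U^0$ amounts to solving a finite linear system, whereas $U$ solves an obstacle problem.

**Theorem 3.4 (Landscape).** The functions $U^0$ and $U$ exist and are unique, and
$$-h\log Q_t\to U\qquad\text{uniformly on }K .$$

**Corollary 3.5 (Test error).** If the target $Q_*$ has a positive continuous density on $K$, then $\mathbb E_{Q_*}[U]>0$ and
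$$KL(Q_*\|Q_t)\sim\mathbb E_{Q_*}[U]\,(t/n)^{1/3}.$$
Moreover, $a_t/\|a_t\|$ converges weakly to zero, so the parameters have no limiting direction.

Thus the norm of the potential grows like $t^{1/2}$, while its oscillation grows only like $t^{1/3}$. Norm bounds alone cannot give the test error. Two properties of the model are behind the theorems.

1. **Cost of a peak.** A bump of height one and width $h$ can be built with squared norm $O(h^{-3})$. The flow reaches squared norm of order $t$ at time $t$, which sets $h\asymp t^{-1/3}$.

2. **Local positivity.** Once the values and gradients at the samples are projected out, the kernel is nonnegative up to a fourth-order error.

To state the second property, let $N\subset H$ be the span of the differences $\phi(x_i)-\phi(x_1)$ and of the first partial derivatives of $\phi$ at all the samples. Let $\Pi$ be the orthogonal projection onto $N^\perp$, and set
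$$\Phi(x)=\Pi\big(\phi(x)-\phi(x_1)\big),\qquad G(x,x')=\langle\Phi(x),\Phi(x')\rangle .$$

**Lemma 3.6.** For $x\in K_i$ and $x'\in K_j$,
$$\big|G(x,x')-\mathbf 1_{i=j}\,g_i(x-x_i,x'-x_i)\big|\le C\varrho(x)^2\varrho(x')^2 .$$

### 3.3 Spurious modes

Let $Z=\{U=0\}\setminus\{x_1,\dots,x_n\}$. This set is compact, because $U>0$ in a punctured neighborhood of each sample. By Theorem 3.4, a compact set that avoids both $Z$ and the samples has mass $O(e^{-ct^{1/3}})$. Near $Z$ the decay can be far slower.

**Proposition 3.7 (Spurious modes).** Suppose that $U^0$ is negative somewhere in $K$. Then $Z\neq\emptyset$. Let $O$ be a compact neighborhood of $Z$ in $K$ that contains no sample. For all large $t$, the density $Q_t$ has a local maximum in $O$, and
$$\frac1t\int_0^tQ_s(O)\,ds\asymp t^{-2/3}.$$

## 4 Examples

In this section the biases are uniform. Then $|y|_i=s_0|y|$, with a constant $s_0>0$ that does not depend on the sample.

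### 4.1 Parabolic arches

**Proposition 4.1.** Let $d=1$ and $x_1<\dots<x_n$. Then
$$U(x)=s_0\,\frac{(x-x_j)(x_{j+1}-x)}{x_{j+1}-x_j}\qquad\text{on }[x_j,x_{j+1}],$$
and $U=s_0\varrho$ outside $[x_1,x_n]$. In particular $Z=\emptyset$.

For example, if $Q_*$ is uniform on $K=[0,1]$, then
$$
KL(Q_*\|Q_t)\sim s_0\Big(\frac tn\Big)^{1/3}\Big[\frac{x_1^2+(1-x_n)^2}2+\frac16\sum_j(x_{j+1}-x_j)^2\Big].
$$

### 4.2 A false memory

**Proposition 4.2.** For every $d\ge2$ there is a nonempty open set of samples of size $n=11$ for which $U^0$ takes a negative value.

Hence Proposition 3.7 applies with positive probability to an i.i.d. sample from any positive density. The configuration consists of nine points on a short segment and one more point on each side of it. The function $U^0$ is negative at a point on the continuation of the segment.

## 5 Proofs

### 5.1 Estimates on the features

The map $\phi:\mathbb R^d\to H$ is $C^1$, with $\nabla\phi(x)=\omega\mathbf 1_{\omega\cdot x>r}$ and $\|\nabla\phi(x)-\nabla\phi(x')\|\le C|x-x'|^{1/2}$ on $K$. For $x=x_i+z\in K_i$, put
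$$\Psi(x)=\phi(x)-\phi(x_i)-z\cdot\nabla\phi(x_i)=\psi(\omega\cdot z,\ r-\omega\cdot x_i).$$
Then $\Phi=\Pi\Psi$. The function $\Psi(x)$ is supported in $\{|r|\le R_K\}$, where $m$ and the elements of the finite-dimensional space $N$ are bounded. Therefore
$$
\|\Psi(x)\|\le C\varrho(x)^{3/2},\qquad\|(I-\Pi)\Psi(x)\|\le C\varrho(x)^2 .\tag{6}
$$

*Proof of Lemma 3.6.* By (6), we may replace $G(x,x')$ by $\langle\Psi(x),\Psi(x')\rangle$. Write $z=x-x_i$ and $z'=x'-x_j$, and assume $|z|\le|z'|$. For each $\omega$,
$$\int\Psi(x)\Psi(x')\,dr\le|z|^2|z'|/2 .$$

Suppose $i=j$. Replacing $m(\omega,r)$ by $\mu_i(\omega)$ gives $g_i(z,z')$, and changes the weight by at most $C|z|$ on the support of $\Psi(x)$.

Suppose $i\ne j$. Only directions with $|\omega\cdot(x_i-x_j)|\le2|z'|$ contribute, and these have measure at most $C|z'|$.

In both cases the error is at most $C|z|^2|z'|^2$. ∎

**Lemma 5.1.** Let $\chi\in C_c^\infty(\mathbb R^d)$, $x_0\in K$ and $0<\ell\le1$. Then $\chi((\cdot-x_0)/\ell)=V_a$ on $K$ for some $a$ with $\|a\|\le C_\chi\ell^{-3/2}$. In particular, $\mathcal H$ contains the restriction of every smooth function.

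*Proof.* Fourier inversion in polar coordinates gives $\chi(y)=\int\chi_\omega(\omega\cdot y)\,d\omega$, where
$$\chi_\omega(s)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat\chi(\xi\omega)|\xi|^{d-1}e^{i\xi s}d\xi .$$
By Plancherel's theorem, $\chi_\omega,\chi_\omega',\chi_\omega''$ are bounded in $L^2(\mathbb R)$ uniformly in $\omega$. Fix $\zeta\in C_c^\infty(\mathbb R)$ equal to one on $[-R_K,R_K]$, and let $f_\omega(u)=\zeta(u)\chi_\omega((u-\omega\cdot x_0)/\ell)$. Then
$$f_\omega(u)=\int f_\omega''(r)(u-r)_+\,dr,\qquad\|f_\omega''\|_{L^2}\le C\ell^{-3/2}.$$
Take $a(\omega,r)=f_\omega''(r)/m(\omega,r)$. ∎

### 5.2 A priori estimates

**Lemma 5.2.** For $t\ge1$ we have $L(a_t)=-\frac d3\log t+O(1)$ and $1+\|a_t\|\asymp1+\|V_t\|_{\mathcal H}\asymp\sqrt t$. For all $t,\ell>0$,
$$
\|\dot a_t\|\le Ct^{-1/2},\qquad Q_t(\varrho\ge\ell)\le Ct^{-1/2}\ell^{-3/2},\tag{7}
$$
$$
\int\varrho^2dQ_t+\Big|Q_t(K_i)-\frac1n\Big|+\Big|\int_{K_i}(x-x_i)\,dQ_t\Big|\le Ct^{-1/2}.\tag{8}
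$$

*Proof.* Fix $\delta_0\le1$ with $B(x_i,\delta_0)\subset K_i$ for all $i$. Fix a smooth $\chi$ with $\mathbf 1_{B(0,1/2)}\le\chi\le\mathbf 1_{B(0,1)}$.

We first bound $L$ from below. Given $a$, choose $i$ minimizing $V_a(x_i)$, so that $L(a)\ge\log\int e^{-(V_a-V_a(x_i))}$. On the ball about $x_i$ of radius $\delta_0(1+\|a\|)^{-2/3}$, the average of $V_a-V_a(x_i)$ is bounded by (6), since the linear term averages to zero. Jensen's inequality gives
$$L(a)\ge-\tfrac{2d}3\log(1+\|a\|)-C.\tag{9}$$

Next we build a competitor. For $t\ge1$ choose $J\ge0$ with $2^J\asymp t^{1/3}$, and let
$$V_a=-2d\sum_i\sum_{j=0}^J\chi\big(2^j(\cdot-x_i)/\delta_0\big).$$
Lemma 5.1 allows $\|a\|\le C\sqrt t$. This potential attains its minimum at every sample. For $0\le l\le J$, it exceeds that minimum by at least $2d(J-l)$ on $\{\varrho\ge2^{-l}\delta_0\}$. Hence
$$e^{L(a)}\le C\sum_{l=0}^J2^{-ld}e^{-2d(J-l)}\le C2^{-Jd}\le Ct^{-d/3}.$$

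By convexity, $s\,(L(a_s)-L(a))+\frac12\|a_s-a\|^2$ is nonincreasing in $s$; this is the Lyapunov function used in [1]. Thus
$$L(a_t)+\frac{\|a_t-a\|^2}{2t}\le-\frac d3\log t+C .$$
Together with (9), this shows that $u=(1+\|a_t\|)/\sqrt t$ satisfies $cu^2-\frac{2d}3\log u\le C$. So $u\asymp1$, and the estimate of $L(a_t)$ follows. Applying (9) to the minimum-norm coefficient of $V_t$ gives the lower bound on $\|V_t\|_{\mathcal H}$.

The speed of a convex gradient flow is nonincreasing. So for $t\ge2$,
$$\tfrac t2\|\dot a_t\|^2\le L(a_{t/2})-L(a_t)\le C,$$
while for $t\le2$ the speed is bounded. By (1), it follows that
$$\Big|\int V_b\,d(Q_t-Q^{(n)})\Big|\le C\|b\|\,t^{-1/2}\qquad\text{for all }b\in H.$$

Testing with $\sum_i\chi((\cdot-x_i)/\ell)$ proves the tail bound for $\ell\le\delta_0$. It extends to all $\ell$ because $K$ is bounded. Integrating it bounds $\int\varrho^2dQ_t$. For the other terms of (8), test with $\chi((x-x_i)/\delta_0)$ and $(x-x_i)\chi((x-x_i)/\delta_0)$, and remove the cutoff using the tail bound. ∎

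Define
$$M_t=\int_0^tQ_s\,ds,\qquad S_t=\int\varrho^2dM_t,\qquad j_t=\|(I-\Pi)a_t\| .$$
By Lemma 5.2, $S_t+j_t\le C(1+\sqrt t)$. Since $\Phi$ vanishes at the samples, $\Pi\dot a_t=\int\Phi\,dQ_t$. Using (6), we obtain for $x=x_i+z\in K_i$
$$
V_t(x)-V_t(x_i)-z\cdot\nabla V_t(x_i)=\langle a_t,\Psi(x)\rangle=GM_t(x)+O\big(|z|^{3/2}+j_t|z|^2\big).\tag{10}
$$

### 5.3 Proof of self-similarity

Fix $\mu$. A *local solution* is a measurable family $(q_\tau)_{\tau>0}$ of mean-zero probability densities on $\mathbb R^d$ such that, for some $C$ and every $\tau>0$,
$$
\iint g\,dq_\tau\,dq_\tau\le\frac C\tau,\qquad-\log q_\tau=F_\tau+\text{an affine function},\qquad F_\tau:=\int_0^\tau gq_\sigma\,d\sigma .
$$

We use the following fact twice. If two mean-zero probability densities $q,q'$ have an affine log-ratio, then they coincide, because $\int(\log q-\log q')(q-q')=0$.

**Lemma 5.3.** There is at most one local solution.

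*Proof.* Work in $L^2(\mu(\omega)\,d\omega\,ds)$. Let $\psi_y=\psi(\omega\cdot y,s)$, and define $\beta_\tau=\int\psi_y\,q_\tau(y)\,dy\ge0$ pointwise. By Tonelli's theorem, $\|\beta_\tau\|^2=\iint g\,dq_\tau dq_\tau\le C/\tau$. So $\alpha_\tau=\int_0^\tau\beta_\sigma d\sigma$ is absolutely continuous, $\alpha_0=0$, and $F_\tau(y)=\langle\alpha_\tau,\psi_y\rangle$.

Let primes denote a second solution. All pairings such as $\int F_\tau q'_\tau=\langle\alpha_\tau,\beta'_\tau\rangle$ are finite. Affine functions integrate to zero against $q_\tau-q'_\tau$. Hence, for almost every $\tau$,
$$
\frac d{d\tau}\frac12\|\alpha_\tau-\alpha'_\tau\|^2=\int(F_\tau-F'_\tau)(q_\tau-q'_\tau)=-\int(\log q_\tau-\log q'_\tau)(q_\tau-q'_\tau)\le0 .
$$
Thus $\alpha=\alpha'$, so $F=F'$ and $q=q'$. ∎

Now fix $i$. For $\lambda$ large, put $\epsilon=(n/\lambda)^{1/3}$ and
$$q^\lambda_\tau(y)=n\epsilon^d\,(Q_{\lambda\tau}\mathbf 1_{K_i})(x_i+\epsilon y),\qquad F^\lambda_\tau(y)=\langle a_{\lambda\tau},\Psi(x_i+\epsilon y)\rangle .$$
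The rescaled cells exhaust $\mathbb R^d$. On them,
$$q^\lambda_\tau(y)=\exp\big(-F^\lambda_\tau(y)-c^\lambda_\tau-p^\lambda_\tau\cdot y\big),\qquad c_\tau^\lambda\in\mathbb R,\quad p^\lambda_\tau=\epsilon\nabla V_{\lambda\tau}(x_i).$$

**Lemma 5.4.** A local solution $q$ for $\mu_i$ exists. For each $\tau>0$, we have $q^\lambda_\tau\to q_\tau$ and $F^\lambda_\tau\to F_\tau$ locally uniformly as $\lambda\to\infty$, and $\int(1+|y|)\,|q^\lambda_\tau-q_\tau|\to0$.

*Proof.* By (7) and (8),
$$
\int_{|y|\ge R}q^\lambda_\tau\le C\tau^{-1/2}R^{-3/2},\qquad\int q^\lambda_\tau\to1,\qquad\int y\,q^\lambda_\tau\to0 .\tag{11}
$$
The last limit uses $\lambda^{-1/2}=o(\epsilon)$. The mass is at most $n$, so the tail bound also gives $\int|y|q^\lambda_\tau\le C\tau^{-1/3}$.

*Compactness.* By (7),
$$\epsilon^{3/2}\|a_{\lambda\tau}-a_{\lambda\sigma}\|\le C|\sqrt\tau-\sqrt\sigma| .$$
The maps $y\mapsto\epsilon^{-3/2}\Psi(x_i+\epsilon y)$ vanish at $0$ and are uniformly Lipschitz on bounded sets. By the Arzelà–Ascoli theorem, every sequence $\lambda\to\infty$ has a subsequence along which $F^\lambda$ converges locally uniformly on $[0,\infty)\times\mathbb R^d$. Call the limit $F$.

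Fix $\tau>0$, and write $c,p$ for $c_\tau^\lambda,p_\tau^\lambda$. By (11), some fixed ball $B(0,R)$ eventually has mass at least $1/2$. Hence $-c+R|p|$ is bounded below. The ball $B(0,R+3)$ contains a unit ball on which $-p\cdot y\ge(R+1)|p|$, and this unit ball has mass at most $n$. Hence $-c+(R+1)|p|$ is bounded above. It follows that $p$ and $c$ are bounded.

By (11), any limit point of $(c,p)$ produces a mean-zero probability density of the form $\exp(-F_\tau-\text{affine})$. There is only one such density, which we call $q_\tau$. So along the chosen subsequence, $q^\lambda_\tau\to q_\tau$ locally uniformly for every $\tau>0$. The tail bound upgrades this to the weighted $L^1$ convergence.

*The limit equation.* For fixed $(\tau,y)$, equation (10), Lemma 3.6 and the homogeneity of $g_i$ give
$$F^\lambda_\tau(y)=\int_0^\tau g_iq^\lambda_\sigma(y)\,d\sigma+O\big(\epsilon^{3/2}+\epsilon^2\sqrt\lambda\big).$$
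The error tends to zero. The integrand converges for each $\sigma$ and is at most $C|y|^2\sigma^{-1/3}$. So $F_\tau=\int_0^\tau g_iq_\sigma\,d\sigma$.

Since all the $g_j$ are nonnegative, Lemma 3.6 also gives
$$\iint_{K_i\times K_i}g_i(x-x_i,x'-x_i)\,dQ_t\,dQ_t\le\|\Pi\dot a_t\|^2+C\Big(\int\varrho^2dQ_t\Big)^2\le\frac Ct .$$
Rescaling and applying Fatou's lemma yields $\iint g_i\,dq_\tau dq_\tau\le C/\tau$. Thus $q$ is a local solution. By Lemma 5.3, the limit does not depend on the subsequence. ∎

*Proof of Proposition 3.1 and Theorem 3.2.* Every $\mu$ occurs as some $\mu_i$: take $m=\mu(\omega)e^{-r^2}$ and a sample at the origin. So for every $\mu$ there is a unique local solution $q$.

The families $q_\tau(-y)$ and $\theta^{-d}q_{\theta^3\tau}(y/\theta)$, for $\theta>0$, are also local solutions. By uniqueness, $\kappa:=q_1$ is even and
$$q_\tau(y)=\tau^{d/3}\kappa(\tau^{1/3}y).\tag{12}$$
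The function $F_1$ is even too, so the affine part of $-\log\kappa$ is constant. Substituting (12) into the definition of $F_1$ gives
$$
-\log\frac{\kappa(y)}{\kappa(0)}=F_1(y)=3\int_0^1g\kappa(\theta y)\,\frac{d\theta}\theta .\tag{13}
$$
The right side is convex. So $\kappa$ is log-concave and has moments of all orders. It is $C^1$ because $F_1(y)=\langle\alpha_1,\psi_y\rangle$ and $y\mapsto\psi_y$ is $C^1$. Differentiating (13) along rays gives (3).

Conversely, any density as in Proposition 3.1 satisfies (13) and $\iint g\,d\kappa\,d\kappa<\infty$. It therefore generates a local solution through (12). This proves uniqueness.

By (2), $\gamma(\theta u,v)/\theta\to\frac12|u|v^2\mathbf 1_{uv>0}$ as $\theta\to\infty$, and the ratio is at most $\frac12|u|v^2$. Since $\kappa$ is even,
$$\theta^{-1}g\kappa(\theta y)\to\tfrac13|y|_\mu .\tag{14}$$
Together with (13), this proves (4).

Lemma 5.4 with $\tau=1$ and $\lambda=t$ gives the first claim of Theorem 3.2. The $L^1$ claim follows by summing over the cells. ∎

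Since $-\log\kappa_i-F_1$ is constant, we have also shown that $p^\lambda_1\to0$. For later use we record
$$
-\log Q_t(x_i)=d\log h+O(1),\qquad\nabla V_t(x_i)=o(1/h),\qquad j_t=o(1/h).\tag{15}
$$
The third estimate follows from the first two, because they control the inner products of $a_t$ with the vectors spanning $N$.

*Proof of Corollary 3.3.* Any transport from $Q_t$ to $Q^{(n)}$ costs at least $\int\varrho\,dQ_t$. Moving each cell to its sample and then correcting the masses costs at most $\int\varrho\,dQ_t+Ct^{-1/2}$, by (8). Lemma 5.4 now gives the first claim.

By Theorem 3.2,
$$L(a_t)=-\frac1n\sum_i\log Q_t(x_i)=-\frac d3\log t+\text{const}+o(1).$$
Hence $\int_t^{\theta t}\|\dot a_s\|^2ds\to\frac d3\log\theta$ for each $\theta>1$. The integrand is nonincreasing, so letting $\theta\downarrow1$ gives $t\|\dot a_t\|^2\to d/3$. The last claim is part of Lemma 5.2. ∎

### 5.4 Proof of the obstacle limit

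Let $Q^{\rm in}_t$ be the restriction of $Q_t$ to $\{\varrho\le t^{-1/4}\}$, and let $Q^{\rm out}_t=Q_t-Q_t^{\rm in}$. Let $M_t^{\rm in}$ and $M_t^{\rm out}$ be their time integrals over $[0,t]$, and put
$$b_t=\int\Phi\,dM^{\rm out}_t\in N^\perp .$$
By (10) and (15), uniformly on $K$,
$$
-\log Q_t=d\log h+O(1)+o(1)\frac\varrho h+GM_t,\qquad GM_t=GM^{\rm in}_t+\langle b_t,\Phi\rangle .\tag{16}
$$
We will also use the elementary inequality
$$-q\log q\le qu+e^{-u}\qquad(q>0,\ u\in\mathbb R).\tag{17}$$

The main step is to improve the bound on $S_t$ from $t^{1/2}$ to $t^{1/3}$.

**Lemma 5.5.** There is $\delta>0$ such that, for large $t$,
$$Q_t\le Ch^{-d}e^{-c\varrho/h}\quad\text{on }\{\varrho\le\delta\},\qquad\|b_t\|+S_t+M^{\rm out}_t(K)\le C/h .$$

*Proof.* Let $M$ be either $M_t$ or $M^{\rm in}_t$. Applying Theorem 3.2 at times in $[t/2,t]$ shows that $M$ has density at least $ch^{-d-3}$ on each ball $B(x_i,h)$. For $|z|\ge h$,
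$$\int_{|z'|\le h}g_i(z,z')\,dz'\ge c|z|h^{d+2}.$$
To see this, restrict to $\omega\cdot z\ge|z|/2$ and $\omega\cdot z'\ge h/2$, where (2) gives $\gamma\ge|z|h^2/24$. Since $g_i\ge0$, Lemma 3.6 yields
$$
GM\ge c\Big(\frac\varrho h-1\Big)-C\varrho^2\int\varrho^2dM\qquad\text{on }K.\tag{18}
$$
Take $M=M_t$ and use (16). For some $c_1>0$ and all large $t$,
$$
Q_t(x)\le Ch^{-d}e^{-c\varrho(x)/h}\qquad\text{whenever }\varrho(x)\,hS_t\le c_1 .\tag{19}
$$

We already know that $hS_t\le Ct^{1/6}$. So (19) covers $\{\varrho\le t^{-1/4}\}$ for large $t$. It follows that $\int\varrho^2dQ^{\rm in}_t\le Ch^2$, and hence $\int\varrho^2dM^{\rm in}_t\le C/h$.

Now insert (18) with $M=M^{\rm in}_t$ into (16). On $\{\varrho>t^{-1/4}\}$ we have $\varrho/h\ge ct^{1/12}$, which dominates $|\log h|$. So on that set, for large $t$,
$$\langle b_t,\Phi\rangle\le-\log Q_t-ct^{1/12}+C\varrho^2/h .$$
Integrate against $Q^{\rm out}_t$ and apply (17) with $u=ct^{1/12}$:
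$$
\frac d{dt}\frac12\|b_t\|^2=\int\langle b_t,\Phi\rangle\,dQ^{\rm out}_t\le Ce^{-ct^{1/12}}+\frac Ch\int\varrho^2dQ^{\rm out}_t .
$$
Since $1/h_t$ is increasing, integration in time gives
$$\|b_t\|^2\le C+\frac Ch\int\varrho^2dM^{\rm out}_t .$$

The polynomial $f(x)=\prod_i|x-x_i|^2$ satisfies $f\ge c\varrho^2$, and it vanishes together with its gradient at the samples. By Lemma 5.1, $f=\langle b_f,\Phi\rangle$ for some $b_f\in N^\perp$. Therefore
$$\int\varrho^2dM^{\rm out}_t\le C\langle b_f,b_t\rangle\le C\|b_t\| .$$
The last two displays give $\|b_t\|\le C/h$, and then $S_t\le C/h$.

With this bound, (19) holds on a fixed set $\{\varrho\le\delta\}$. Consequently $M^{\rm out}_t(\varrho\le\delta)\le C$, while $M^{\rm out}_t(\varrho>\delta)\le\delta^{-2}S_t$. ∎

**Lemma 5.6.** The function $hGM^{\rm in}_t$ converges uniformly on $K$ to an admissible function whose coefficient $b$ in (5) lies in $N$.

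*Proof.* The densities $nh^d(Q^{\rm in}_t\mathbf 1_{K_i})(x_i+hy)$ converge to $\kappa_i$ and are at most $Ce^{-c|y|}$. This justifies dominated convergence below. For $v\in H$ and $x_i+hy\in K_i$,
$$
h^{-2}\langle v,\Psi(x_i+hy)\rangle=\iint(vm)(\omega,\omega\cdot x_i+hs)\,\psi(\omega\cdot y,s)\,ds\,d\omega .\tag{20}
$$

If $v\in N$, then $vm$ is locally bounded and has one-sided limits in $r$. So (20) converges for each $y$ and is $O(|y|^2)$. Hence $nh^{-2}\int(I-\Pi)\Psi\,dQ^{\rm in}_t$ converges in $N$.

If $v=\phi(x)$, then $vm$ is Lipschitz in $r\in[-R_K,R_K]$, uniformly in $x\in K$. So (20) equals
$$\frac12\int(\omega\cdot(x-x_i))_+(\omega\cdot y)^2\mu_i(\omega)\,d\omega+O(h|y|^3).$$
As $\mu_i$ is even, the integral of the main term against $\kappa_i$ is $\frac13|x-x_i|_i$.

Now write $G(x,x')=\langle\phi(x)-\phi(x_1),\ \Psi(x')-(I-\Pi)\Psi(x')\rangle$. The two cases show that $3nh^{-2}GQ^{\rm in}_t$ converges uniformly to a function $u$ of the form (5) with $b\in N$.

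To find $u$ near $x_i$, compute the same limit using Lemma 3.6. We have $h^{-2}g_i(z,hy)=h\,g_i(z/h,y)\le C|z||y|^2$. The calculation leading to (14) then gives $u(x_i+z)=|z|_i+O(|z|^2)$. So $u$ is admissible.

Finally, $\int_0^th_s^2\,ds/(3n)=1/h_t$. Integrating in time gives $hGM^{\rm in}_t\to u$ uniformly. ∎

*Proof of Theorem 3.4.* Let $u$ be the limit in Lemma 5.6, with coefficient $b^0\in N$. The difference of two admissible functions vanishes together with its gradient at every sample. So the admissible functions are exactly $u+\langle b,\Phi\rangle$ with $b\in N^\perp$, and their coefficients are $b^0+b$. By orthogonality, $U^0=u$.

Finding $U$ is then the same as minimizing $\|b\|$ over the closed convex set
$$\mathcal C=\{b\in N^\perp:\ U^0+\langle b,\Phi\rangle\ge0\text{ on }K\}.$$
By (16) and Lemma 5.6,
$$-h\log Q_t=U^0+\langle hb_t,\Phi\rangle+o(1)\qquad\text{uniformly on }K.\tag{21}$$

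The family $hb_t$ is bounded by Lemma 5.5. Suppose it converges weakly to $b$ along a sequence $t\to\infty$. Since $\Phi(K)$ is compact, the right side of (21) converges uniformly to $U^0+\langle b,\Phi\rangle$. If this limit were negative somewhere, the mass of $Q_t$ would tend to infinity. So $b\in\mathcal C$.

In particular $\mathcal C$ is nonempty. It has a unique element $b_*$ of least norm, and $U=U^0+\langle b_*,\Phi\rangle$. Every $b\in\mathcal C$ satisfies $\langle b-b_*,b_*\rangle\ge0$, so
$$\liminf_{t\to\infty}\,\langle hb_t-b_*,b_*\rangle\ge0 .\tag{22}$$

It remains to prove that $hb_t\to b_*$. Put $\Delta_t=b_t-b_*/h$. Then
$$
\frac d{dt}\frac12\|\Delta_t\|^2=\int\langle\Delta_t,\Phi\rangle\,dQ^{\rm out}_t-\frac{\langle hb_t-b_*,b_*\rangle}{3th^2}.
$$
By (21) and $U\ge0$,
$$\langle\Delta_t,\Phi\rangle=-\log Q_t-U/h+o(1/h)\le-\log Q_t+o(1/h).$$
Use (17) with $u=2\log t$ for the first term of the derivative, and (22) for the second. This gives
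$$\frac d{dt}\frac12\|\Delta_t\|^2\le o(1/h)\,Q^{\rm out}_t(K)+Ct^{-2}+o\big(t^{-1}h^{-2}\big).$$
Since $M^{\rm out}_t(K)\le C/h$, integration yields $\|\Delta_t\|^2=o(h^{-2})$. Thus $hb_t\to b_*$ in norm, and (21) completes the proof. ∎

*Proof of Corollary 3.5.* Integrate Theorem 3.4 against $Q_*$. The constant is positive because $U\ge0$ and $U>0$ in a punctured neighborhood of each sample.

Let $a$ be a weak limit point of $a_t/\|a_t\|$. The oscillation of $V_t$ is $O(t^{1/3})$ while $\|a_t\|\asymp t^{1/2}$, so $V_a$ is constant on $K$. By (1), $\langle a,a_t\rangle$ is then constant in time. Dividing by $\|a_t\|$ and passing to the limit gives $\|a\|^2=0$. ∎

*Proof of Proposition 3.7.* The hypothesis says that $0\notin\mathcal C$, so $b_*\ne0$. If $Z$ were empty, we would have $U\ge c\varrho$ on $K$. Since $|\langle b_*,\Phi\rangle|\le C\varrho^{3/2}$, the vector $(1-\eta)b_*$ would lie in $\mathcal C$ for small $\eta>0$. This contradicts minimality.

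On the relative boundary of $O$ we have $U\ge c$, while $\min_OU=0$. By Theorem 3.4, for large $t$ the maximum of $Q_t$ over $O$ is attained in the relative interior of $O$.

Since $\varrho\ge c$ on $O$, we have $M_t(O)\le CS_t\le C/h$. For the reverse bound, $hb_t\to b_*\neq0$ gives $M^{\rm out}_t(K)\ge c\|b_t\|\ge c/h$. On the other hand, $M^{\rm out}_t(K\setminus O)$ stays bounded. This follows from Lemma 5.5 on $\{\varrho\le\delta\}$, and from Theorem 3.4 on the rest of $K\setminus O$, where $U\ge c$. Hence $M_t(O)\asymp t^{1/3}$. ∎

### 5.5 Proofs for the examples

For $|u|,|v|\le R$, the average of $\int_{-R}^R(u-r)_+(v-r)_+\,dr$ over $\pm(u,v)$ is $\frac1{12}|u-v|^3+Ruv+\frac13R^3$. Neurons with $|r|>R_K$ are affine on $K$. So, as in [14], uniform biases give
$$k(x,x')=c_3|x-x'|^3+c_1\,x\cdot x'+c_0\quad\text{on }K\times K,\qquad c_3>0 .$$

Let $T$ be a linear combination of values and first derivatives at the samples that annihilates affine functions. We call $x\mapsto T(|x-\cdot|^3)$ a *spline*. It equals $V_b$ with $b=T\phi/c_3\in N$. An admissible function with coefficient in $N$ must be $U^0$. Hence $U^0=s_0w$ whenever
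$$
w=\sum_i|x-x_i|+\text{spline}+\text{const},\qquad w(x)=|x-x_i|+o(|x-x_i|)\text{ at each }x_i .\tag{23}
$$

Let $e_1,e_2,\dots$ be the coordinate vectors. For a bounded, compactly supported function $\nu$ on $\mathbb R$, define
$$E\nu(x)=\frac1{12}\int\partial_s^2|x-se_1|^3\,\nu(s)\,ds .$$
On the axis, $E\nu(ue_1)=\frac12\int|u-s|\nu(s)\,ds$, which has second derivative $\nu$. Suppose that $\nu$ is piecewise affine, possibly discontinuous, and that $se_1$ is a sample for each breakpoint $s$. Then integration by parts shows that $E\nu$ is a spline.

*Proof of Proposition 4.1.* Let $\nu=2/(x_{j+1}-x_j)$ on each gap $(x_j,x_{j+1})$, and $\nu=0$ elsewhere. The function $\sum_j|x-x_j|-E\nu$ has slope $-1$ to the left of $x_1$. Its slope jumps by $2$ at each sample and decreases linearly by $2$ across each gap. After subtracting a constant and multiplying by $s_0$, it is the stated function. By (23) this function is $U^0$. It is nonnegative, so it is also $U$. ∎

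*Proof of Proposition 4.2.* Condition (23) is preserved by $w\mapsto\theta w((\cdot-x_0)/\theta)$. So we may construct the example in $\mathbb R^d$ and then shrink it into the interior of $K$.

Take the samples $\pm e_2$ and $j\ell e_1$ for $j=-4,\dots,4$, where $\ell>0$ is small. For $\alpha,\beta\in\mathbb R$, let
$$
\begin{aligned}
\Gamma(x)={}&|x-e_2|+|x+e_2|+\alpha\big(|x-e_2|^3+|x+e_2|^3-2|x|^3\big)\\
&+\beta\big(|x-e_2|\,(x\cdot e_2-1)-|x+e_2|\,(x\cdot e_2+1)\big).
\end{aligned}
$$
The terms multiplying $\alpha$ and $\beta$ are splines. Let $\nu_0=\frac2\ell\mathbf 1_{[-4\ell,4\ell]}$. On each of the eight gaps $(j\ell,(j+1)\ell)$, let $\nu_1$ be the $L^2$ projection of $\frac{d^2}{du^2}\Gamma(ue_1)$ onto affine functions. Set $\nu_1=0$ elsewhere. Define
$$w=\Big(\sum_{j=-4}^4|x-j\ell e_1|-E\nu_0\Big)+\big(\Gamma-E\nu_1\big)+\text{const},\qquad w(0)=0 .$$
This function is invariant under every coordinate reflection.

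*The nine collinear samples.* On the axis, the first bracket is the arch function of the previous proof, up to a constant. The second bracket restricts to an even $C^1$ function $D(u)$, and $D''$ is orthogonal to $1$ and $u$ on each gap. Starting from $D'(0)=0$, we find that $D'$ vanishes at all nine points and that $D$ takes the same value at each. The transverse derivatives of $w-|x-j\ell e_1|$ at $j\ell e_1$ vanish by symmetry. So (23) holds at these nine samples, for all $\alpha$ and $\beta$.

*The two remaining samples.* By symmetry, the conditions at $\pm e_2$ reduce to
$$w(e_2)=0,\qquad\partial_2\big(w-|\cdot-e_2|\big)(e_2)=0 .$$
These are two affine equations in $(\alpha,\beta)$.

Let $\ell\to0$. Then $\nu_0\to16\,\delta_{s=0}$ weakly, and $\|\nu_1\|_{L^1}\le C\ell(1+|\alpha|+|\beta|)$. Writing $x_\perp$ for the component of $x$ orthogonal to $e_1$, we have $\partial_1^2|x|^3=6|x|-3|x_\perp|^2/|x|$. So $w$ converges locally uniformly to
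$$w_0(x)=|x|+\frac{4|x_\perp|^2}{|x|}+\Gamma(x)-\Gamma(0),$$
and $w-w_0\to0$ in $C^1$ near $e_2$. Both limits are uniform for bounded $(\alpha,\beta)$. The two equations converge to
$$5+4\alpha-2\beta=0,\qquad6+6\alpha-4\beta=0 .$$
This system is nonsingular, with solution $(\alpha,\beta)=(-2,-\frac32)$. So for small $\ell$ the exact system has a solution, which tends to this one. At the limit,
$$w_0\big(\tfrac34e_1\big)=\frac54+\frac{17}{16}\alpha-\frac12\beta=-\frac18 .$$
Hence $w(\frac34e_1)<0$ for small $\ell$.

*Openness.* The coefficients of $U^0$ solve a linear system. Its matrix is the Gram matrix of the vectors $\phi(x_i)-\phi(x_1)$, $i\ge2$, and the partial derivatives of $\phi$ at the samples. These vectors are linearly independent by Lemma 5.1. The matrix and the right side are continuous in the sample, so negativity persists under small perturbations. ∎

## 6 Discussion

The results give the following picture of an overtrained model.

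- Training time acts as a bandwidth. The exponent $1/3$ is set by the activation, and each peak sees the feature distribution only through the neurons whose kinks pass through its sample.
- The two scales match. The exponential tails (4) of the peaks become the cones of the landscape, and through the obstacle problem they determine the test error.
- Memorization need not remove false modes. Mass near such modes can decay polynomially on time average, while mass elsewhere between the samples decays like a stretched exponential.

Our theorems concern a fixed sample, infinitely many fixed features and continuous time. They give no rate for the error terms. Several questions remain.

- **Large samples.** The bandwidth reaches the typical sample spacing at $t\approx n^{1+3/d}$. Describing this crossover would require estimates that are uniform in $n$.
- **Frequency of spurious modes.** Proposition 4.2 uses uniform biases and gives only a positive probability. We do not know whether spurious modes are typical for large random samples.
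- **Trained features.** If the kinks can move toward the samples, the cost of a peak changes. It is open whether a self-similar profile survives.
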